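\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\ninf}[1]{\Vert #1\Vert_\infty}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\begin{frontmatter}
\title{Infinity norm bounds with guaranteed accuracy for the inverse of Nekrasov matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The bounds of Kolotilina and of Orera and Pe\~na for the infinity norm of the inverse of a Nekrasov matrix $A$ can be arbitrarily large on well conditioned matrices of fixed order $n$. We obtain a bound that costs $O(n^2)$ operations, never exceeds theirs when the same scaling matrix is used, and has a controlled overestimation. It is within a factor $8n^5$ of the exact norm if $A$ is real and $A^T$ is also Nekrasov. It is within a factor $16n^{2n+5}$ if $A$ is a Nekrasov $M$-matrix or a real strictly diagonally dominant matrix. On any family of complex Nekrasov matrices of fixed order, the resulting estimate of the condition number is bounded if and only if the condition number is bounded. The new bound uses the signs or phases of the entries, and it can be smaller by an arbitrary factor than every bound that depends only on their moduli.
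\end{abstract}
\end{frontmatter}

\section{Introduction}

An upper bound for $\ninf{A^{-1}}$ turns the residual of a linear system into an error estimate, and it gives a safe estimate of the condition number $\kappa(A):=\ninf{A}\ninf{A^{-1}}$. Such a bound should be much cheaper than inversion. One would also like to know how pessimistic it can be. This paper addresses both requirements for Nekrasov matrices, whose definition is recalled in Section 2.

A complex matrix $A=(a_{ij})_{1\le i,j\le n}$ is \emph{SDD} if $|a_{ii}|>\sum_{j\ne i}|a_{ij}|$ for every $i$, and it is \emph{SDD by columns} if $A^T$ is SDD. A real matrix with nonpositive off-diagonal entries and nonnegative inverse is an \emph{$M$-matrix}. The \emph{comparison matrix} $\mathcal M(A)$ has the numbers $|a_{ii}|$ on its diagonal and $-|a_{ij}|$ elsewhere, and $A$ is an \emph{$H$-matrix} when $\mathcal M(A)$ is an $M$-matrix. In that case $|A^{-1}|\le\mathcal M(A)^{-1}$, and positive diagonal matrices $Q$ and $\hat R$ exist such that $AQ$ is SDD and $\hat RA$ is SDD by columns (see \cite{BP}). SDD matrices are Nekrasov, and Nekrasov matrices are $H$-matrices.

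Varah's bound \cite{Varah} for SDD matrices was followed by bounds for Nekrasov matrices in \cite{CDDL}, which Kolotilina sharpened in \cite{K1}. Versions with a parameter appear in \cite{GLL,LPGL}, and refinements covering larger classes in \cite{K2,K3}. Orera and Pe\~na \cite{OP} constructed, from parameters $\epsilon_1,\ldots,\epsilon_n$, matrices $S=\diag(s_i)$ such that $AS$ is SDD. Their main result (Theorem 3.2 of \cite{OP}) can be written as
\begin{equation}\label{OP}
\ninf{A^{-1}}\le\frac{\ninf{S}}{\min_i(\mathcal M(A)s)_i},\qquad s=(s_1,\ldots,s_n)^T.
\end{equation}
All these bounds depend only on the moduli of the entries. Hence none of them is smaller than $\ninf{\mathcal M(A)^{-1}}$, which may be huge when $A$ is well conditioned (Example \ref{ex2}). Even for symmetric $M$-matrices of order four, \eqref{OP} can overestimate by an arbitrary factor for all choices of the parameters (Example \ref{ex1}).

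Our main result, Theorem \ref{main}, replaces the right-hand side of \eqref{OP} by a number $\Phi(A,S)$ that is never larger and is still computed in $O(n^2)$ operations. Its overestimation is bounded independently of $S$ and of the margins of diagonal dominance. In particular, no family of well conditioned Nekrasov matrices of fixed order makes $\ninf{A}\Phi(A,S)$ unbounded. For real $A$ with $A^T$ also Nekrasov, the guaranteed factor is $8n^5$. In general it grows like $n^{O(n)}$, and for matrices other than $M$-matrices and real SDD matrices it also involves quantities specified in Table \ref{tab}. We do not claim that these factors are optimal, and we know of no earlier bound of quadratic cost for Nekrasov matrices with such a guarantee.

Several ingredients come from other areas. The cycle contraction of Section 2 is that of the optimum branching algorithm \cite{Ed,Tar}. Its use for stationary distributions goes back to the hierarchy of cycles and the tree formula of \cite{FW} (see also \cite{BKMS}). Heavy spanning trees and negative cycles were used to precondition real symmetric diagonally dominant matrices in \cite{BCHT}, following Vaidya. The passage to a matrix that is dominant by both rows and columns, and then to its symmetric part, is taken from \cite{CKP}. Bounds that exploit signs were given for symmetric diagonally dominant matrices with positive entries in \cite{HLW}. Finally, the randomized algorithms of \cite{AJSS} scale $M$-matrices and solve systems with them in nearly linear time, up to factors polylogarithmic in the condition number. Our computation is deterministic, and its cost does not depend on the conditioning.

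The paper is organized as follows. Section 2 constructs a right and a left scaling matrix. Section 3 reduces the problem to the diagonal entries of $A^{-1}$, estimates them, and proves the main theorem. Section 4 contains examples and bounds for other norms.

Some notation is used throughout. We assume $n\ge2$ and write $N:=\{1,\ldots,n\}$, $M:=\mathcal M(A)$, $A^{-1}=(\alpha_{ij})$ and $x_+:=\max\{x,0\}$. The vector of ones is $e$, and $e_j$ is the $j$th coordinate vector. Inequalities and moduli of matrices are entrywise. An operation is an exact arithmetic operation, a comparison or the computation of a modulus. We shall also need Ostrowski's inequalities \cite{Os}:
\begin{equation}\label{ost}
\begin{aligned}
|(B^{-1})_{ij}|&\le|(B^{-1})_{jj}|&&\text{if $B$ is SDD},\\
|(B^{-1})_{ji}|&\le|(B^{-1})_{jj}|&&\text{if $B$ is SDD by columns}.
\end{aligned}
\end{equation}
The first holds because $x=B^{-1}e_j$ cannot attain its largest modulus at an index $i$ with $(Bx)_i=0$. The second follows by transposition.

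\section{Scaling matrices}

For a complex matrix $A$ with nonzero diagonal entries, define successively, for $i=1,\ldots,n$,
\[
h_i(A):=\sum_{j<i}\frac{|a_{ij}|}{|a_{jj}|}h_j(A)+\sum_{j>i}|a_{ij}|,\qquad
z_i:=1+\sum_{j<i}\frac{|a_{ij}|}{|a_{jj}|}z_j .
\]
Then $A$ is a \emph{Nekrasov matrix} if $h_i(A)<|a_{ii}|$ for all $i\in N$. From now on $A$ is such a matrix. We call a positive diagonal matrix $S=\diag(s_i)$ \emph{admissible} if $AS$ is Nekrasov, that is, if
\[
\Delta_i(S):=|a_{ii}|s_i-h_i(AS)>0,\qquad i\in N.
\]
For instance, $I$ is admissible.

As in \cite{CDDL}, write $A=T-U$, with $T$ lower triangular and $U$ strictly upper triangular. Put $P:=\mathcal M(T)$, $G:=P^{-1}|U|$ and $\zeta:=P^{-1}e$. We have $|T^{-1}|\le P^{-1}$, and forward substitution gives
\begin{equation}\label{forward}
\zeta_i=\frac{z_i}{|a_{ii}|},\qquad (s-Gs)_i=(P^{-1}Ms)_i=\frac{\Delta_i(S)}{|a_{ii}|}.
\end{equation}
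Taking $s=e$ shows that $\ninf{G}<1$. For admissible $S$, let
\[
K(A,S):=\ninf{S}\max_{i\in N}\frac{z_i}{\Delta_i(S)}.
\]
The number $K(A,I)$ is Kolotilina's bound \cite{K1}. For the scaling matrices of \cite{OP}, $K(A,S)$ is the improved bound in Section 4 of that paper. For $S=\diag(\mu,1,\ldots,1)$, it is at most the bounds of Theorem 7 of \cite{LPGL}. If $AS$ is SDD, then \eqref{forward} gives $\Delta_i(S)\ge z_i\min_k(Ms)_k>0$. So $S$ is admissible and
\begin{equation}\label{KOP}
K(A,S)\le\frac{\ninf{S}}{\min_i(Ms)_i}.
\end{equation}

We need one explicit matrix $Q=\diag(q_i)$ with $AQ$ SDD. Take
\begin{equation}\label{Q}
q:=Ge+\frac{\zeta}{K(A,I)},\qquad\text{that is,}\qquad q_i=\frac{h_i(A)+z_i/K(A,I)}{|a_{ii}|}.
\end{equation}
Then $0<q\le e$ and $Mq=e/K(A,I)+|U|(e-q)>0$, as required. This is the scaling of Theorem 2.1 of \cite{OP} with $\epsilon_i=z_i/K(A,I)$.

We also need a scaling on the left, but an approximation with known error will suffice. Given a positive diagonal matrix $R=\diag(r_i)_{i=1}^n$ and $\Gamma\ge1$, we call $(R,\Gamma)$ a \emph{left scaling pair} for $A$ if there is a diagonal matrix $\hat R$ such that
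\[
R\le\hat R\le\Gamma R\qquad\text{and}\qquad\hat RA\text{ is SDD by columns}.
\]
The matrix $\hat R$ does not have to be known.

To construct a pair, consider the digraph on $\{0\}\cup N$ with weights
\[
f_{ij}:=|a_{ij}|q_j,\qquad f_{i0}:=(Mq)_i,\qquad f_{0i}:=q_i\qquad(i,j\in N,\ i\ne j).
\]
It is strongly connected. Algorithm \ref{alg} maintains positive numbers $r_0,\ldots,r_n$ and a partition of the vertices into classes. For distinct classes $C$ and $C'$, let
\[
F(C,C'):=\sum_{u\in C,\ v\in C'}r_uf_{uv},\qquad F(C):=\sum_{C'\ne C}F(C,C')>0.
\]
The \emph{successor} of $C$ is a class $C'\ne C$ that maximizes $F(C,C')$.

\begin{algorithm}[ht]
\caption{Computing a left scaling pair}\label{alg}
\begin{algorithmic}
\State Set $r_0=\cdots=r_n=1$ and $\Gamma=1$, and let every vertex be a class
\While{there is more than one class}
\State Follow successors until a cycle $C_1,\ldots,C_k,C_{k+1}=C_1$ is found
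\State $p_t\gets F(C_t,C_{t+1})/F(C_t)$ for $t=1,\ldots,k$
\State Divide $r_u$ by $F(C_t)$ for $u\in C_t$ and $t=1,\ldots,k$
\State $\Gamma\gets\Gamma\,(\max_tp_t)/(p_1\cdots p_k)$
\State Replace $C_1,\ldots,C_k$ by their union
\EndWhile
\State \textbf{Output:} $R=\diag(r_i)_{i=1}^n$, $r_0$ and $\Gamma$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{left}
Let $A$ be a Nekrasov matrix. Algorithm \ref{alg} computes, in $O(n^2)$ operations, a left scaling pair with $\Gamma\le n^n$. If $A^T$ is also Nekrasov, a pair with $\Gamma=1$ can be computed in $O(n^2)$ operations.
\end{theorem}

\begin{proof}
For the last statement, take as $R=\hat R$ the matrix given by \eqref{Q} for $A^T$.

In general, let $\pi_0:=1$ and $(\pi_1,\ldots,\pi_n):=e^TM^{-1}>0$. For $j\in N$ we have $\pi_j|a_{jj}|=1+\sum_{i\in N\setminus\{j\}}\pi_i|a_{ij}|$. Multiplying by $q_j$ gives
\[
\sum_{v\ne j}\pi_jf_{jv}=\sum_{u\ne j}\pi_uf_{uj}.
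\]
By summation, this also holds for $j=0$. Thus, for the flow $\pi_uf_{uv}$, the amount entering any set of vertices equals the amount leaving it.

Put $\gamma_u:=\pi_u/r_u$ and $o(C):=\max_{u\in C}\gamma_u/\min_{u\in C}\gamma_u$. We claim that the product of $o(C)$ over all classes never exceeds the current value of $\Gamma$. This is true initially, and the divisions do not change any $o(C)$. After them, $F(C_t)=1$ and $F(C_t,C_{t+1})=p_t$. Let $m_t$ and $m_t'$ be the minimum and the maximum of $\gamma$ on $C_t$. The flow from $C_t$ to $C_{t+1}$ is at least $m_tp_t$, and the flow leaving $C_{t+1}$ is at most $m'_{t+1}$. Hence
\[
m_t'=o(C_t)m_t\le o(C_t)\,m'_{t+1}/p_t .
\]
Number the cycle so that $m_1'$ is the largest of the $m_t'$, and let $m_j$ be the smallest of the $m_t$. Since $p_t\le1\le o(C_t)$,
\[
o(C_1\cup\cdots\cup C_k)=\frac{m_1'}{m_j}\le\prod_{t\le j}o(C_t)\prod_{t<j}\frac1{p_t}\le\frac{\max_tp_t}{p_1\cdots p_k}\prod_{t=1}^ko(C_t).
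\]
This proves the claim. At the end of the algorithm, therefore,
\begin{equation}\label{gamma}
\max_{0\le u\le n}\gamma_u\le\Gamma\min_{0\le u\le n}\gamma_u .
\end{equation}
The matrix $\hat R:=\diag(\pi_i)_{i=1}^n/\min_u\gamma_u$ satisfies $R\le\hat R\le\Gamma R$, and $\hat RA$ is SDD by columns.

There are at most $n+1$ classes, so $p_t\ge1/n$. A step that merges $k$ classes thus multiplies $\Gamma$ by at most $n^{k-1}$. The numbers $k-1$ add up to $n$, whence $\Gamma\le n^n$.

For the cost, store the table $F(C,C')$ and the successors. Finding a cycle and updating $r$ take $O(n)$ operations. Merging $k$ rows and columns of the table takes $O(kn)$. The successor of the new class is found in $O(n)$ operations. For any other class, either its old successor or the new class can be taken as successor, which is decided in $O(1)$ operations. Since the numbers $k$ add up to at most $2n$, the total is $O(n^2)$.
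\end{proof}

\section{Bounding $\ninf{A^{-1}}$}

Our first result improves $K(A,S)$ by means of any upper bounds for the diagonal entries of $|A^{-1}|$. Given numbers $\rho_1,\ldots,\rho_n\ge0$, define
\begin{equation}\label{Phi}
\Phi(A,S):=\min_{\lambda\ge0}\Big\{\lambda\ninf{S}+2\sum_{j=1}^n\rho_j\big(z_j-\lambda\Delta_j(S)\big)_+\Big\}.
\end{equation}
The function in braces is convex and piecewise linear. Its minimum is attained at $0$ or at one of the $n$ points $z_j/\Delta_j(S)$.

\begin{theorem}\label{reduction}
Let $A$ be a Nekrasov matrix, let $S$ be admissible, and let $\rho_j\ge|\alpha_{jj}|$ for all $j\in N$. Then
\[
\ninf{A^{-1}}\le\Phi(A,S)\le\min\Big\{K(A,S),\ 2\sum_{j=1}^nz_j\rho_j\Big\}.
\]
\end{theorem}

\begin{proof}
For the second inequality, take $\lambda=\max_jz_j/\Delta_j(S)$ and $\lambda=0$.

For the first, let $W:=A^{-1}T=(I-T^{-1}U)^{-1}$. Since $|T^{-1}U|\le G$ and $\ninf{G}<1$, the matrix $I-T^{-1}U$ is SDD and $|W|\le(I-G)^{-1}$. By \eqref{ost}, and because $s-Gs>0$,
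\[
|W_{kj}|\le|W_{jj}|,\qquad |W|(s-Gs)\le s.
\]
Choose a positive diagonal matrix $\hat R=\diag(\hat r_i)$ with $\hat RA$ SDD by columns. Applying \eqref{ost} to $\hat RA$ gives $|\alpha_{ji}|\le|\alpha_{jj}|\hat r_i/\hat r_j$. Consequently,
\[
|W_{jj}|=\Big|\sum_{i\ge j}\alpha_{ji}a_{ij}\Big|\le\frac{|\alpha_{jj}|}{\hat r_j}\sum_{i=1}^n\hat r_i|a_{ij}|\le2|a_{jj}|\rho_j .
\]
By \eqref{forward}, for each $\lambda\ge0$,
\[
\zeta_j\le\lambda(s-Gs)_j+\big(z_j-\lambda\Delta_j(S)\big)_+/|a_{jj}|.
\]
As $A^{-1}=WT^{-1}$, we conclude that, for every $k\in N$,
\[
(|A^{-1}|e)_k\le\sum_j|W_{kj}|\zeta_j\le\lambda s_k+2\sum_j\rho_j\big(z_j-\lambda\Delta_j(S)\big)_+ .\qedhere
\]
\end{proof}

We now construct accurate values $\rho_j$. Let $Q$ be any positive diagonal matrix with $AQ$ SDD, let $(R,\Gamma)$ be any left scaling pair, and put
\[
B=(b_{il}):=RAQ,\qquad \delta_i:=|b_{ii}|-\sum_{l\ne i}|b_{il}|>0.
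\]
Each nonzero off-diagonal entry $b_{il}$ defines an arc $(i,l)$ of weight $w_{il}:=|b_{il}|$. Ignoring orientations, we get a multigraph on $N$. Choose in it a spanning forest $\mathcal F$ of maximum weight. Every arc $(i,l)$ outside $\mathcal F$ forms a cycle $Z_{il}$ with the path of $\mathcal F$ that joins its ends. This cycle has at most $n$ arcs, possibly only two. By maximality, all of them have weight at least $w_{il}$.

Next we normalize the phases. Multiply the rows of $B$ by numbers of modulus one, so that $b_{ii}>0$. Then apply a unitary diagonal similarity so that $b_{il}<0$ on every arc of $\mathcal F$. Its entries are determined one at a time, starting from a root in each tree. These operations change neither $|B|$ nor $|B^{-1}|$, and they can be taken real when $A$ is real. Keeping the name $B$, write
\[
b_{il}=-w_{il}\sigma_{il},\qquad|\sigma_{il}|=1,\qquad\theta_{il}:=|1-\sigma_{il}|.
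\]
Thus $\theta_{il}=0$ on $\mathcal F$.

Let $d(i,j)$ be the sum of the reciprocals of the weights on the path of $\mathcal F$ from $i$ to $j$, with $d(i,j)=\infty$ if there is no such path. For $c\in N$, let $g_c$ be the smallest of the numbers
\[
\frac1{\delta_c}\qquad\text{and}\qquad\frac{d(i,l)+1/w_{il}}{\theta_{il}^2}\quad(\theta_{il}\ne0,\ c\text{ a vertex of }Z_{il}).
\]
Finally, define
\begin{equation}\label{rho}
L_j:=\min_{c\in N}\big(d(j,c)+g_c\big),\qquad\rho_j:=2\Gamma r_jq_jL_j,
\end{equation}
and
\[
\nu:=1\ \text{ if $A$ is real},\qquad\nu:=n^2\Gamma\kappa(A)\ \text{ otherwise}.
\]
The number $\nu$ is used only in the analysis.

\begin{theorem}\label{diagonal}
Let $A$ be a Nekrasov matrix, let $Q$ be a positive diagonal matrix with $AQ$ SDD, and let $(R,\Gamma)$ be a left scaling pair. From these data, the numbers \eqref{rho} can be computed in $O(n^2)$ operations. They satisfy
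\[
|\alpha_{jj}|\le\rho_j\le4n^3\Gamma^2\min\big\{\nu|\alpha_{jj}|,\ (M^{-1})_{jj}\big\},\qquad j\in N.
\]
\end{theorem}

\begin{proof}
Let us begin with the cost. Prim's algorithm finds $\mathcal F$ in $O(n^2)$ operations, and one traversal from each vertex gives all the distances. Fix $i$ and root its tree at $i$. A vertex $c$ lies on $Z_{il}$ exactly when $l$ is in the subtree rooted at $c$. So the contributions of all arcs $(i,l)$ to all the numbers $g_c$ are obtained by taking minima over subtrees, in $O(n)$ operations for each $i$. The remaining steps clearly take $O(n^2)$ operations.

Let $\hat R=\diag(\hat r_i)$ be as in the definition of a left scaling pair, and let $\hat B:=\hat RR^{-1}B$. This matrix is SDD both by rows and by columns, and it has the same phases as $B$. Its weights $\hat w_{il}$ and row margins $\hat\delta_i$ lie between those of $B$ and $\Gamma$ times those of $B$. With $\beta_j:=|(\hat B^{-1})_{jj}|$, we have
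\begin{equation}\label{beta}
|\alpha_{jj}|=\hat r_jq_j\beta_j .
\end{equation}

We first prove that $|\alpha_{jj}|\le\rho_j$. For a complex vector $x$, put
\[
\mathcal E(x):=\sum_{(i,l)}w_{il}|x_i-\sigma_{il}x_l|^2+\sum_i\delta_i|x_i|^2 .
\]
If $\hat\delta_i'>0$ are the column margins of $\hat B$, expanding the squares gives
\begin{equation}\label{energy}
2\operatorname{Re}(x^*\hat Bx)=\sum_{(i,l)}\hat w_{il}|x_i-\sigma_{il}x_l|^2+\sum_i(\hat\delta_i+\hat\delta_i')|x_i|^2\ge\mathcal E(x).
\end{equation}
We claim that
\begin{equation}\label{point}
|x_j|^2\le L_j\,\mathcal E(x).
\end{equation}
Let $c$ attain the minimum in \eqref{rho}. Then $|x_j|$ is at most $|x_c|$ plus the sum of $|x_u-x_v|$ over the arcs $(u,v)$ on the path of $\mathcal F$ from $j$ to $c$. If $g_c=1/\delta_c$, the Cauchy--Schwarz inequality yields \eqref{point}.

Otherwise, $g_c$ comes from a cycle $Z_{il}$. By minimality, $c$ is the first vertex of this path that lies on $Z_{il}$, so the path and the cycle share no arc. The identity
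\[
(1-\sigma_{il})x_c=(x_c-x_i)+(x_i-\sigma_{il}x_l)+\sigma_{il}(x_l-x_c)
\]
shows that $|x_c|\le\theta_{il}^{-1}\sum_{(u,v)\in Z_{il}}|x_u-\sigma_{uv}x_v|$. Again, \eqref{point} follows from the Cauchy--Schwarz inequality.

For $x=\hat B^{-1}e_j$ we have $|x^*\hat Bx|=|x_j|=\beta_j$. Hence \eqref{energy} and \eqref{point} give $\beta_j\le2L_j$. By \eqref{beta}, $|\alpha_{jj}|\le\rho_j$.

Now we bound $\rho_j$ from above. Let $\omega:=2n/L_j$. Let $V$ consist of $j$ and of the vertices joined to it by a path of $\mathcal F$ whose weights all exceed $\omega$. For $c\in V$ we have $d(j,c)\le n/\omega=L_j/2$, and so $g_c\ge n/\omega$. The following statements hold.
\begin{itemize}
\item[(a)] If $c\in V$, then $\delta_c\le1/g_c\le\omega$.
\item[(b)] If exactly one end of $(i,l)$ is in $V$, then $w_{il}\le\omega$. For arcs of $\mathcal F$ this follows from the definition of $V$. For any other arc, $Z_{il}$ contains an arc of $\mathcal F$ with exactly one end in $V$, and its weight is at least $w_{il}$.
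\item[(c)] If both ends of $(i,l)$ are in $V$, then $w_{il}\theta_{il}^2\le\omega$. Indeed, when $\theta_{il}\ne0$, we have $n/\omega\le g_i\le n/(w_{il}\theta_{il}^2)$.
\end{itemize}
Let $t$ be the largest of $\omega$ and the numbers $w_{il}\theta_{il}$ with $i,l\in V$. If $y$ is the indicator vector of $V$, then
\[
(By)_i=\delta_iy_i+\sum_{l:\,(i,l)\text{ is an arc}}w_{il}(y_i-\sigma_{il}y_l).
\]
Over all $i$ there are at most $n^2$ terms, each of modulus at most $t$ by (a) and (b). So $\Vert\hat By\Vert_1\le\Gamma n^2t$. Since $\hat B$ is SDD by columns, \eqref{ost} gives
\begin{equation}\label{test}
1=|(\hat B^{-1}\hat By)_i|\le\beta_i\Gamma n^2t,\qquad i\in V.
\end{equation}

Let us check that $t\le\nu\omega$. If $A$ is real, then $\theta_{il}\in\{0,2\}$, and (c) gives $t=\omega$. If $A$ is not real, we may suppose that $t=w_{il}\theta_{il}>\omega$ with $i,l\in V$. Then
\[
w_{il}\beta_i\le\hat b_{ii}\beta_i=|a_{ii}\alpha_{ii}|\le\kappa(A).
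\]
So \eqref{test} gives $1\le\nu\theta_{il}$, and (c) yields $t\le\omega/\theta_{il}\le\nu\omega$.

Taking $i=j$ in \eqref{test}, we obtain $L_j\le2n^3\Gamma\nu\beta_j$. By \eqref{beta} and $r_j\le\hat r_j$, this gives $\rho_j\le4n^3\Gamma^2\nu|\alpha_{jj}|$.

Finally, apply this inequality to the real matrix $M$, with the same $Q$, $R$, $\Gamma$ and $\mathcal F$. For $M$ all the $\theta_{il}$ vanish, so its numbers $L_j$ are at least those of $A$. Hence $\rho_j\le4n^3\Gamma^2(M^{-1})_{jj}$.
\end{proof}

It remains to compare the products $z_j|\alpha_{jj}|$ with the exact norm. Let
\[
\tau(A):=\max_{j\in N}z_j|\alpha_{jj}|\big/\ninf{A^{-1}}.
\]

\begin{lemma}\label{tau}
Let $A$ be a Nekrasov matrix. Then:
\begin{itemize}
\item[(i)] $\tau(A)\le\max_jz_j\le(1+2\kappa(A))^{n-1}$;
\item[(ii)] if $A^T$ is Nekrasov, $\tau(A)\le\max_jz_j\le n$;
\item[(iii)] if $A$ is an $M$-matrix, $\tau(A)\le1$;
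\item[(iv)] if $A$ is SDD, $\tau(A)\le2n$.
\end{itemize}
\end{lemma}

\begin{proof}
For an SDD matrix, \eqref{ost} gives $1=|\sum_ka_{lk}\alpha_{kl}|\le2|a_{ll}\alpha_{ll}|$. The product $a_{ll}\alpha_{ll}$ is unchanged when $A$ is replaced by $AQ$. So, for every Nekrasov matrix,
\begin{equation}\label{half}
1/|a_{ll}|\le2\ninf{A^{-1}}.
\end{equation}
It follows that $z_i\le(1+2\kappa(A))\max_{l<i}z_l$ for $i\ge2$. Together with $z_1=1$ and $|\alpha_{jj}|\le\ninf{A^{-1}}$, this proves (i).

If $A^T$ is Nekrasov, then $\sum_{i>l}|a_{il}|\le h_l(A^T)<|a_{ll}|$. Adding the equations that define $z_1,\ldots,z_j$ gives $\sum_{i\le j}z_i\le j+\sum_{l<j}z_l$. Thus $z_j\le j$, which proves (ii).

Fix $j$, let $u^T$ be the $j$th row of $|A^{-1}|$, and put $\phi:=e_j-M^Tu$. The identity $A^{-1}A=I$ and the triangle inequality give $\phi\ge0$. Since $P\zeta=e$,
\begin{align*}
\ninf{A^{-1}}\ge\sum_{i\le j}u_i(P\zeta)_i&=\sum_{l\le j}\zeta_l\Big(u_l|a_{ll}|-\sum_{l<i\le j}u_i|a_{il}|\Big)\\
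&\ge z_j|\alpha_{jj}|-\sum_{l<j}\zeta_l\phi_l .
\end{align*}
For an $M$-matrix, $\phi=0$, and (iii) follows. If $A$ is SDD, then $e^T\phi=1-u^TMe\le1$. Moreover, row dominance, induction and \eqref{half} give
\[
\zeta_l\le\sum_{i\le l}1/|a_{ii}|\le2l\ninf{A^{-1}}.
\]
So $z_j|\alpha_{jj}|\le(2n-1)\ninf{A^{-1}}$, which proves (iv).
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Let $A$ be a complex Nekrasov matrix of order $n\ge2$, and let $S$ be admissible. Define $\Phi(A,S)$ by \eqref{Phi} and \eqref{rho}, using any positive diagonal matrix $Q$ with $AQ$ SDD and any left scaling pair $(R,\Gamma)$. Then
\begin{equation}\label{main1}
\ninf{A^{-1}}\le\Phi(A,S)\le K(A,S)
\end{equation}
and
\begin{equation}\label{main2}
\Phi(A,S)\le8n^4\Gamma^2\min\big\{\nu\,\tau(A)\ninf{A^{-1}},\ \ninf{\mathcal M(A)^{-1}}\big\}.
\end{equation}
If $AS$ is SDD, then $\Phi(A,S)$ is at most the bound \eqref{OP}. With the choices of \eqref{Q} and Theorem \ref{left}, $\Phi(A,S)$ is computed in $O(n^2)$ operations and $\Gamma\le n^n$, with $\Gamma=1$ when $A^T$ is Nekrasov.
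\end{theorem}

\begin{proof}
Theorems \ref{reduction} and \ref{diagonal} give \eqref{main1} and
\begin{equation}\label{sum}
\Phi(A,S)\le8n^3\Gamma^2\sum_{j=1}^nz_j\min\big\{\nu|\alpha_{jj}|,(M^{-1})_{jj}\big\}.
\end{equation}
The matrix $M$ is a Nekrasov $M$-matrix with the same numbers $z_j$ as $A$. So $z_j(M^{-1})_{jj}\le\ninf{M^{-1}}$ by Lemma \ref{tau}(iii), and \eqref{main2} follows. The comparison with \eqref{OP} is \eqref{KOP}. For the cost, use Theorems \ref{left} and \ref{diagonal}. The recurrences for $z_j$ and $\Delta_j(S)$, and the $n+1$ evaluations needed in \eqref{Phi}, also take $O(n^2)$ operations.
\end{proof}

No parameter has to be tuned, since \eqref{main2} holds for $S=I$. Table \ref{tab} lists the factors that follow from \eqref{main2} and Lemma \ref{tau}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|}
\hline
Nekrasov matrix $A$ & Upper bound for $\Phi(A,S)/\ninf{A^{-1}}$\\
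\hline
real, with $A^T$ Nekrasov & $8n^5$\\
$M$-matrix & $8n^{2n+4}$\\
real and SDD & $16n^{2n+5}$\\
real & $8n^{2n+4}\max_jz_j$\\
complex, with $A^T$ Nekrasov & $8n^7\kappa(A)$\\
complex & $8n^{3n+6}\kappa(A)\max_jz_j$\\
\hline
\end{tabular}
\caption{Guaranteed accuracy with the choices of \eqref{Q} and Theorem \ref{left}}
\label{tab}
\end{table}

The last row of the table and Lemma \ref{tau}(i) give the following consequence.

\begin{corollary}\label{bounded}
Let $A$ be a complex Nekrasov matrix and let $S$ be admissible. With the choices of \eqref{Q} and Theorem \ref{left},
\[
\kappa(A)\le\ninf{A}\Phi(A,S)\le8n^{3n+6}\kappa(A)^2\big(1+2\kappa(A)\big)^{n-1}.
\]
Hence, on any family of Nekrasov matrices of fixed order, $\ninf{A}\Phi(A,S)$ is bounded if and only if $\kappa(A)$ is bounded.
\end{corollary}

Let us comment on the limits of these results. The exponential dependence on $n$ in Table \ref{tab} comes from $\Gamma$. Any left scaling pair with $\Gamma$ polynomial in $n$ removes it, but we have not obtained such a pair in $O(n^2)$ operations for every Nekrasov matrix. Also, $\Phi(A,S)$ may coincide with $K(A,S)$. By convexity in \eqref{Phi}, it is strictly smaller exactly when $2\sum_{j\in J}\rho_j\Delta_j(S)<\ninf{S}$, where $J$ is the set of indices that maximize $z_j/\Delta_j(S)$.

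Some factor such as $\tau(A)$ is to be expected for general signs, because every nonsingular lower triangular matrix is Nekrasov. Under the technical assumptions of \cite{DDM}, even a coarse estimate of the norm of a triangular inverse costs as much as testing whether a product of two matrices vanishes.

\section{Examples and bounds for other norms}

The first example shows that no choice of the parameters of \cite{OP} gives a guarantee like \eqref{main2}.

\begin{example}\label{ex1}\normalfont
Let $n\ge4$ and $0<\varepsilon<1$. Let $A$ be the tridiagonal matrix with diagonal $(1+\varepsilon,2+\varepsilon,\ldots,2+\varepsilon)$ and with entries $-1$ next to the diagonal. It is a symmetric SDD $M$-matrix. As $\varepsilon\to0$, $\alpha_{ij}\to n+1-\max\{i,j\}$, so $\ninf{A^{-1}}\to n(n+1)/2$.

By induction, $h_i(A)/a_{ii}\ge1-\varepsilon$ for $i<n$. Every scaling matrix of Theorems 2.1 and 2.2 of \cite{OP} satisfies $h_i(A)/a_{ii}\le s_i\le1$ for $i\ge2$, and so does $\diag(\mu,1,\ldots,1)$. For all these matrices, $\ninf{S}\ge1-\varepsilon$ and
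\[
\Delta_2(S)=\Big(2+\varepsilon-\frac1{1+\varepsilon}\Big)s_2-s_3\le3\varepsilon .
\]
Therefore the bounds of \cite{K1,LPGL}, the bound \eqref{OP} and its improvement $K(A,S)$ are at least $(1-\varepsilon)/(3\varepsilon)$, whatever their parameters.

For the new bound we may take $Q=R=I$ and $\Gamma=1$. The forest is a path with unit weights and $\delta_n>1$, so $\rho_j\le2(n-j+1)$. Since $z_1=1$ and $z_j\le2$, Theorem \ref{reduction} gives $\Phi(A,S)\le4n^2$ for every $\varepsilon$ and every admissible $S$. This is less than eight times the limit of the exact norm.
\end{example}

In the second example, even the exact inversion of the comparison matrix does not help.

\begin{example}\label{ex2}\normalfont
For $0<\varepsilon<1$, let
\[
A=\begin{pmatrix}2&-1&0\\0&1+\varepsilon&-1\\2&0&1+\varepsilon\end{pmatrix}.
\]
Here $h_1(A)=h_2(A)=h_3(A)=1$ and $(z_1,z_2,z_3)=(1,1,2)$. So $A$ is Nekrasov, but $A$ is not SDD and $A^T$ is not Nekrasov. We have $\ninf{A^{-1}}\to3/2$ as $\varepsilon\to0$, whereas
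\[
\ninf{M^{-1}}\ge(M^{-1})_{22}=\frac{1+\varepsilon}{\varepsilon(2+\varepsilon)}\ge\frac1{2\varepsilon}.
\]
Thus every bound that depends only on the moduli of the entries is at least $1/(2\varepsilon)$. This includes the bounds of \cite{CDDL,GLL,K1,K2,K3,LPGL,OP}.

As $\varepsilon\to0$, \eqref{Q} gives $q\to(1/2,1,1)^T$. For small $\varepsilon$, Algorithm \ref{alg} first merges the cycle $1,2,3$, with $p_t\to1$, and then merges it with the vertex $0$, with $p_1=p_2=1$. So $\Gamma\to1$, and $R\to I$ up to a scalar factor, which does not affect $\rho_j$. With this normalization, the three arcs have weights tending to $1$, the arc outside the forest has $\theta_{il}=2$, and $\delta_i\to0$. Hence $L_j\to3/4$ and $(\rho_1,\rho_2,\rho_3)\to(3/4,3/2,3/2)$. Since $(\Delta_i(I))_{i=1}^3=(1,\varepsilon,\varepsilon)$,
\[
\Phi(A,I)\to\min_{\lambda\ge0}\Big\{\lambda+\tfrac32(1-\lambda)_++9\Big\}=10 .
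\]
\end{example}

We close with two other norms. Section 4 of \cite{OP} bounds $\Vert A^{-1}\Vert_1$ when $A^T$ is Nekrasov. The following bound assumes instead that $A$ is Nekrasov.

\begin{corollary}
Let $A$ be a Nekrasov matrix, and let $r_0,\ldots,r_n$ and $\Gamma$ be given by Algorithm \ref{alg}. Then
\[
\Vert A^{-1}\Vert_1\le\Gamma\max_{i\in N}\frac{r_i}{r_0}\le\Gamma^2\Vert\mathcal M(A)^{-1}\Vert_1 .
\]
\end{corollary}

\begin{proof}
In the notation of the proof of Theorem \ref{left}, $\Vert A^{-1}\Vert_1\le\Vert M^{-1}\Vert_1=\max_{i\in N}\pi_i$. As $\pi_0=1$, \eqref{gamma} gives $\Gamma^{-1}r_i/r_0\le\pi_i\le\Gamma r_i/r_0$.
\end{proof}

For real matrices, the lower bound of \cite{OP} for the smallest singular value $\sigma_{\min}(A)$ has a two-sided counterpart.

\begin{corollary}
Let $A$ be real, with $A$ and $A^T$ Nekrasov, and let $S$ and $S'$ be admissible for $A$ and $A^T$, respectively. Using left scaling pairs with $\Gamma=1$,
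\[
\frac{\sigma_{\min}(A)}{8n^5}\le\frac1{\sqrt{\Phi(A,S)\,\Phi(A^T,S')}}\le\sigma_{\min}(A).
\]
\end{corollary}

\begin{proof}
The second inequality follows from \eqref{main1} and $\Vert A^{-1}\Vert_2^2\le\Vert A^{-1}\Vert_1\ninf{A^{-1}}$. By \eqref{sum} and Lemma \ref{tau}(ii), both $\Phi(A,S)$ and $\Phi(A^T,S')$ are at most $8n^5\max_j|\alpha_{jj}|\le8n^5\Vert A^{-1}\Vert_2$. This gives the first inequality.
\end{proof}

\end{document}
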